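# One Batch, Two Passes: The Convergence Rate of Eager K-Medoids Swapping

Claude

*Autonomous unpublished manuscript*

## Abstract

OneBatchPAM stores the dissimilarities between $n$ candidates and a batch of $m$ points, then sweeps this block $T$ times, swapping eagerly. We ask how often, and in which order, the rows must be read before the medoids are provably good in a metric space. With a fixed order, $T$ sweeps can leave an approximation ratio of $\Omega(\sqrt{n/T})$, even for $k=3$, random initial medoids and $m=n$. In contrast, one sweep in any order from any initialization, followed by $\tau n$ uniformly drawn candidates, gives an expected ratio of $O(1/\tau)$ for $\tau\le1$ and $5+O(e^{-\tau})$ for $\tau\ge1$. The rate $1/\tau$ is tight. These bounds do not depend on $n$, $k$ or the aspect ratio, which removes the logarithmic factors from the known step count of uniformly randomized local search. They hold for every weighted batch, up to its transport distance to the data.

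## 1 Introduction

The $k$-medoids problem asks for $k$ of $n$ data points that minimize the total distance from each point to its nearest selected point. A standard solver is FasterPAM (Schubert and Rousseeuw 2021). It starts from random medoids, scans the candidates, and accepts every improving swap that it meets. OneBatchPAM (de Mathelin et al. 2025) keeps this search but evaluates the swaps on one batch of size $m$. Its running time is proportional to $(p+T)nm$, where $p$ is the cost of a dissimilarity and $T$ the number of sweeps.

The ratio 5 quoted for these methods is a property of local optima (Arya et al. 2004). It says nothing about the medoids after a few sweeps. Yet $T$ governs both resources that OneBatchPAM aims to save. It multiplies the running time, and the $n\times m$ block is stored only because its rows are read repeatedly. So how many readings are needed?

We show that the answer depends sharply on the order. Repeating one order can require $\Omega(n)$ sweeps to reach any constant ratio. On the other hand, $1+\tau$ readings per row suffice on average, for any fixed $\tau>0$, if the rows after the first sweep are drawn at random.

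The reason is a deterministic property of eager swapping. Once every point has been tried, the solution may still be poor, but its excess cost must lie in regions that contain many points. A solution with a large ratio $\rho$ therefore has many improving candidates, and random trials reduce $\rho$ at a rate proportional to $\rho^2$. At this rate, the time needed to reach a constant is bounded independently of the initial value.

## 2 Related Works

### Swap-based local search

Arya et al. (2004) proved the ratio 5, and we use the pairing argument of Gupta and Tangwongsan (2008). Random candidates go back to CLARANS (Ng and Han 2002). The closest guarantee is due to Bhattacharya et al. (2024), whose procedure is also used by Fan (2026). They make the best swap for a uniformly drawn candidate and reach a constant ratio in $\tilde O(n)$ steps, where the notation hides logarithms of $n$ and of the aspect ratio. Some logarithm is unavoidable for random trials alone (Section 4). After one sweep, none remains.

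### Local search after seeding

For $k$-means, Lattanzi and Sohler (2019) start from $k$-means++ and draw candidates in proportion to their current cost. Choo et al. (2020) show that $\epsilon k$ such steps give ratio $O(1/\epsilon^3)$ for large $k$. The idea that a worse solution improves disproportionately fast is theirs. They derive it from the seeding and from cost-dependent sampling. Here the start is arbitrary and the candidates are chosen without looking at the data.

### Reverse greedy

Chrobak, Kenyon and Young (2006) start with every point selected and repeatedly delete the cheapest one. They place the ratio between $\Omega(\log n/\log\log n)$ and $O(\log n)$. We view an eager run as a similar deletion process, and we use both their bound on the price of a deletion and their hard instance.

### Weighted batches

OneBatchPAM recommends nearest-neighbor importance weighting (NNIW; Loog 2012). The same reweighting is classical in clustering (Guha et al. 2003). A batch of $O(k)$ points drawn by $k$-means++-style sampling has clustering cost within a constant of the optimum, in expectation (Wei 2016; see also Aggarwal, Deshpande and Kannan 2009).

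## 3 From Repeated Sweeps to Random Trials

### Notations

Let $\mathcal X_n$ be a set of $n>k$ points in a metric space, with duplicates allowed. Write $L(S)=\sum_{x\in\mathcal X_n}d(x,S)$. Fix an optimal set $O$ of $k$ medoids and let $\mathrm{OPT}=L(O)$.

A batch $\mathcal X_m\subseteq\mathcal X_n$ carries weights $\omega_j\ge0$ that sum to $n$, with $\omega_j=0$ outside the batch. The batch objective is
$$F(S)=\sum_j\omega_j\,d(j,S).$$
FasterPAM has $m=n$ and $\omega_j=1$. A uniform batch has weights $n/m$. Under NNIW, $\omega_j$ counts the points whose nearest batch point is $j$.

We measure the quality of a batch by its transport cost
$$W=\min_\gamma\sum_{x,j}\gamma(x,j)\,d(x,j),$$
where $\gamma\ge0$, $\sum_j\gamma(x,j)=1$ and $\sum_x\gamma(x,j)=\omega_j$. The triangle inequality gives
$$|F(S)-L(S)|\le W\quad\text{for all }S.\tag{1}$$

### Visits, sweeps and trials

Let $M$ be the current medoid set. A *visit* to $x\notin M$ forms $S=M\cup\{x\}$ and drops a point $c\in S$ that minimizes $F(S\setminus\{c\})$. It drops $x$ whenever $x$ is a minimizer, and breaks other ties arbitrarily. Visiting a medoid does nothing. This is the eager rule of FasterPAM and OneBatchPAM, and it reads one row of the block.

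A *sweep* visits every point once. A *trial* visits an independent, uniformly random point.

### Guarantees

**Theorem 1.** *Fix any weighted batch and any initial medoids. Perform any sequence of visits that includes every point, followed by $\tau n\ge1$ trials. The final medoids satisfy*
$$\mathbb E\,L(M)\le5F(O)+W+\varepsilon(\tau)\,(\mathrm{OPT}+W),\qquad\varepsilon(\tau)=C_0\Big(1+\frac1\tau\Big)e^{-\tau},$$
*where $C_0$ is an absolute constant.*

The proof orders the non-medoids by the last time they were dropped. This turns the run into a pure deletion process, however many swaps it made. We show that this process leaves little cost in sparsely populated regions, and deduce that trials make quadratic progress. The details are in Appendix A.

**Corollary 2.** *Let $\varepsilon=\varepsilon(\tau)$ and let $D$ be the diameter of the data. After one sweep and $\tau n$ trials, $\mathbb E\,L(M)$ is at most:*

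1. *$(5+\varepsilon)\,\mathrm{OPT}$ for FasterPAM;*
2. *$(5+\varepsilon)\,\mathrm{OPT}+(6+\varepsilon)\,L(\mathcal X_m)$ for NNIW on any batch;*
3. *$(7+3\varepsilon)\,\mathrm{OPT}+(1+\varepsilon)\,nD\sqrt{k/m}$ for a uniform batch, averaging also over the batch.*

*The run needs $O((1+\tau)nm)$ dissimilarity computations and $O(km)$ memory besides the data.*

*Proof.* For FasterPAM, $W=0$. For NNIW, moving each point to its nearest batch point gives $W\le L(\mathcal X_m)$, and (1) bounds $F(O)$.

For a uniform batch, $\mathbb E F(O)=\mathrm{OPT}$. Move the data to $O$, rebalance the mass among the points of $O$, and move it on to the batch. If the optimal clusters have proportions $p_o$, the expected rebalanced mass is at most $n\sum_o\sqrt{p_o/m}\le n\sqrt{k/m}$. Hence $\mathbb EW\le2\,\mathrm{OPT}+nD\sqrt{k/m}$.

For the resource bounds, keep only the rows of the medoids and compute every other row when it is visited. The NNIW weights take one extra pass. ∎

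**Can the trials be replaced by a shuffled sweep?** Then the medoids depend on which candidates are already used up, and we obtain a weaker bound.

**Theorem 3.** *Let $k\ge3$. If the trials of Theorem 1 are replaced by one sweep in a fresh, uniformly random order, then*
$$\mathbb E\,L(M)=O\Big(\frac{\log k}{\log\log k}\Big)\mathrm{OPT}+O(W).$$

**Is the random phase needed, and can it be shorter?** The next result answers both questions. It is proved in Appendix B.

**Theorem 4.** *The following hold for FasterPAM, on instances with $\mathrm{OPT}>0$.*

*(a) For $T\ge1$ and $n\ge1600T$, there are an instance with $k=3$ and a fixed order such that $T$ sweeps from uniformly random medoids leave ratio $\Omega(\sqrt{n/T})$ with probability at least $0.85$.*

*(b) For $\tau\le1/12$ and $n\ge\tau^{-2}$, there are an instance, an initialization and a sweep after which $\tau n$ trials leave expected ratio at least $1/(128\tau)$.*

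*(c) For infinitely many $n$, there are an instance, an initialization and a tie-breaking rule for which one shuffled sweep leaves ratio $\Omega(\log n/\log\log n)$ with probability at least $1/2$.*

| Schedule | Visits | Worst-case ratio |
|---|---|---|
| Trials only (Bhattacharya et al. 2024) | $\tilde O(n)$ | $O(1)$ |
| $T$ sweeps in a fixed order | $Tn$ | $\Omega(\sqrt{n/T})$ |
| One shuffled sweep | $n$ | $\Omega(\log n/\log\log n)$ |
| Any sweep, then a shuffled sweep | $2n$ | $O(\log k/\log\log k)$ |
| **Any sweep, then trials**, $n^{-1/2}\le\tau\le1$ | $(1+\tau)n$ | $\Theta(1/\tau)$ |
| **Any sweep, then trials**, $\tau\ge1$ | $(1+\tau)n$ | $5+O(e^{-\tau})$ |

Table 1: Guarantees for $m=n$. All rows but the first are proved here.

## 4 Discussion and Limitations

**Both phases are necessary.** Theorem 4 shows that the trials cannot be omitted. To see that the sweep cannot either, take $k-1\le n/2$ remote, isolated points that are not initial medoids. Each must be visited, which takes $\Omega(n\log k)$ trials by the coupon collector bound.

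**The fixed-order failure is not an estimation error.** Build the instance of Theorem 4(a) on $m$ points and replace each point by $n/m$ consecutive copies. A batch with one copy of each has $F=L$ under NNIW. The run is unchanged, and its ratio is $\Omega(\sqrt{m/T})$. The construction relies on accepting very small improvements, so it does not cover variants with an improvement threshold.

**Scope.** The results concern eager swapping. Other methods achieve a constant ratio in $\tilde O(nk)$ time (Mettu and Plaxton 2004), or smaller ratios in polynomial time (e.g., Cohen-Addad et al. 2025). We need the triangle inequality, so generic dissimilarities and the Debias variant of OneBatchPAM are not covered. Our proof gives $C_0<1.3\cdot10^5$, which identifies the rate but is too large to guide parameter choices. We report no experiments.

## 5 Conclusion and Perspectives

One sweep and a small fraction of a second, random pass give eager swapping a constant ratio from any start. With $O(\log(1/\epsilon))$ passes the ratio is $5+\epsilon$, up to the error of the batch. The $n\times m$ block can thus be recomputed instead of stored, at a constant-factor cost. We have not determined whether a constant number of independently shuffled sweeps also gives a constant ratio.

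## Appendix A. Proofs of Theorems 1 and 3

We call the points of $O$ *centers*. Assign each point $x$ to a nearest center $o(x)$, with $o(o)=o$. Let $C_o$ be the resulting clusters and let $e_x=d(x,O)$. Balls $B(o,r)$ are closed subsets of $\mathcal X_n$. Fix an optimal transport plan $\gamma$ and define
$$a_o=\sum_{j\in C_o}\omega_j,\qquad\Gamma_o=\sum_{j\in C_o}\omega_je_j,\qquad H_o=\sum_{j\in C_o}\sum_x\gamma(x,j)\big(d(x,j)+e_j\big).$$
Then $\Gamma_o\le H_o$. The totals are $\Gamma=F(O)$ and $H=\Gamma+W\le\mathrm{OPT}+2W$.

Given a set $S$, let $\eta(x)$ be a nearest point of $S$ to $x$, and let $N(c)=\eta^{-1}(c)$. We use the standard inequality
$$d\big(j,\eta(o(j))\big)\le e_j+d(o(j),S)\le d(j,S)+2e_j.\tag{2}$$

### A.1 The price of a deletion

For $|S|=k+1$, let $\pi(S)=\min_{c\in S}F(S\setminus\{c\})-F(S)$. Part (a) of the next lemma is the bound of Chrobak, Kenyon and Young.

**Lemma 5.** *Let $|S|=k+1$ and $w>0$.*

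*(a) If $1\le|O'|\le k$, then $\pi(S)\le2F(O')/(k+1-|O'|)$.*

*(b) Let $U\subseteq O$ be such that $C_o\cap S=\emptyset$ and $a_o\le2w$ for all $o\in U$. Then $\pi(S)\le8(\Gamma+w\,\mathrm{OPT})/(|U|+1)$.*

*Proof.* (a) Apply (2) with $O'$ in place of $O$. Dropping a point $c\notin\eta(O')$ costs at most $2\sum_{j\in N(c)}\omega_jd(j,O')$. There are at least $k+1-|O'|$ such points, and these bounds sum to at most $2F(O')$.

(b) At least $|U|+1$ points of $S$ lie outside $\eta(O\setminus U)$. At most $|U|/2$ of them are the image of two or more centers. Let $Z$ consist of the others, so that $|Z|\ge(|U|+1)/2$.

Take $c\in Z$. Its own cluster meets $S$, so $o(c)\notin U$. Thus $c'=\eta(o(c))$ differs from $c$, and $d(c,c')\le2e_c$ by (2).

When $c$ is dropped, send each $j\in N(c)$ to $\eta(o(j))$ if that point is not $c$. The remaining points of $N(c)$ belong to a single cluster of $U$, and we send them to $c'$. The cost is at most $2\sum_{j\in N(c)}\omega_je_j+4we_c$. Summed over $Z$, this is at most $2\Gamma+4w\,\mathrm{OPT}$. ∎

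### A.2 What one sweep guarantees

For the current medoids $M$, let $R_o=d(o,M)$. Call $o$ *$w$-sparse* if $|B(o,R_o/2)|<w$.

**Lemma 6.** *Suppose that every point has been visited at least once. Then, for all $w>0$,*
$$\sum_{o\ w\text{-sparse}}a_oR_o\le2640\,(H+w\,\mathrm{OPT}).$$

*Proof.* Put $G=H+w\,\mathrm{OPT}$, $r_o=\max_{x\in C_o}e_x$ and $G_o=H_o+wr_o$. Then $\sum_or_o\le\mathrm{OPT}$ and $\sum_oG_o\le G$. Below, "sparse" means $w$-sparse with $R_o>0$.

**Step 1: a deletion process.** Every point outside $M$ has been dropped at least once. List these points as $y_1,\dots,y_{n-k}$ in the order of their *last* drop. Let $S_i$ be the set of $k+1$ points from which $y_i$ was then dropped. Put $V_i=\mathcal X_n\setminus\{y_1,\dots,y_i\}$, so that $V_0=\mathcal X_n$ and $V_{n-k}=M$.

Every other point of $S_i$ is dropped later or belongs to $M$. Hence $S_i\subseteq V_{i-1}$. If deleting $y_i$ increases the distance from $j$ to $V_{i-1}$, then $y_i$ is also nearest to $j$ in $S_i$, and deleting it there causes at least the same increase. Therefore
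$$\Delta_i:=F(V_i)-F(V_{i-1})\le\pi(S_i).\tag{3}$$

Let $\lambda=\max_i\pi(S_i)$. Call a center $q$ *emptied* if $C_q\cap M=\emptyset$. In that case, let $i(q)$ be the index at which the last point of $C_q$ is deleted.

**Step 2: each point is close to little sparse mass.** For sparse $o$, set $\rho_o=R_o/16$ and $B_o=B(o,3\rho_o)$. A *core pair* of $o$ is a pair $(x,j)$ with $j\in C_o$ and $d(x,j)+e_j\le\rho_o$. Let $b_o$ be the $\gamma$-mass of these pairs. Markov's inequality gives
$$(a_o-b_o)\rho_o\le H_o.\tag{4}$$
We claim that every point $y$ satisfies
$$\sum_{o\text{ sparse}:\ y\in B_o}b_o\le w.\tag{5}$$
Among the centers in this sum, let $o^*$ have the largest $\rho_o$. A core pair $(x,j)$ of any of them has $d(x,o^*)\le\rho_o+3\rho_o+3\rho_{o^*}\le R_{o^*}/2$. Fewer than $w$ points $x$ qualify, and each has total mass one. Different centers have different core pairs, so (5) follows.

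**Step 3: reduction to emptied clusters.** Let $Q$ be the set of emptied centers that lie in $B_o$ for some sparse $o$. For each core pair $(x,j)$ of a sparse $o$, we claim that
$$\rho_o\le\sum_{y\in B_o}e_y+\sum_{q\in O\cap B_o}2r_q+\sum_{q\in Q}\big(d(j,V_{i(q)})-d(j,V_{i(q)-1})\big).\tag{6}$$

The intervals $I_i=[d(j,V_{i-1}),d(j,V_i))$ cover $[0,\rho_o)$, because $d(j,V_0)=0$ and $d(j,M)\ge15\rho_o$. Consider one that meets $[0,\rho_o)$. Then $d(j,y_i)=d(j,V_{i-1})<\rho_o$, so $d(o,y_i)\le2\rho_o$.

If $e_{y_i}\ge\rho_o$, the first sum already proves (6). Otherwise $q=o(y_i)$ lies in $B_o$, and there are two cases:

- If $V_i$ still meets $C_q$, then $I_i\subseteq[d(j,q)-r_q,\,d(j,q)+r_q]$.
- If it does not, then $q\in Q$ and $i=i(q)$.

So $[0,\rho_o)$ is covered by intervals whose lengths appear in the last two sums. This proves (6).

Now weight (6) by $\gamma(x,j)$ and sum over all core pairs. By (5) and (3),
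$$\sum_{o\text{ sparse}}b_o\rho_o\le3w\,\mathrm{OPT}+\lambda|Q|.\tag{7}$$

**Step 4: counting emptied clusters.** We show that $\lambda|Q|\le162G$. We may assume $\lambda>0$ and $Q\neq\emptyset$, so that $k\ge2$. Let $s_q=d(q,O\setminus\{q\})$. Every point outside $C_q$ is at distance at least $s_q/2$ from $q$.

Call $q$ *light* if $a_qs_q\le\lambda/4$. Join each center to one nearest other center. No subgraph has more edges than vertices, so this graph is 3-colorable. One color class contains a set $A$ of at least a third of the light centers. The chosen neighbors of these centers lie outside $A$, so $F(O\setminus A)\le\Gamma+|A|\lambda/4$. Lemma 5(a) gives
$$\lambda(|A|+1)\le2\Gamma+|A|\lambda/2.$$
Hence $|A|\le4\Gamma/\lambda$, and at most $12G/\lambda$ centers are light.

At most $64G/\lambda$ centers have $G_q>\lambda/64$. Let $Q'$ be what remains of $Q$ after removing these and the light centers.

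Take $q\in Q'$ and a sparse $o$ with $q\in B_o$. Since $q$ is emptied, $s_q/2\le d(q,M)\le19\rho_o$. Thus $B(q,s_q/8)\subseteq B(o,8\rho_o)$, and this ball has fewer than $w$ points. So the pairs $(x,j)$ with $j\in C_q$ and $d(x,j)+e_j\le s_q/8$ have mass at most $w$. The other pairs with $j\in C_q$ have mass at most $8H_q/s_q\le\lambda/(8s_q)\le a_q/2$. Therefore $a_q\le2w$.

At deletion $i(q)$, the distance of each $j\in C_q$ rises from at most $e_j+r_q$ to at least $s_q/2-e_j$. Consequently,
$$\Delta_{i(q)}\ge\frac{a_qs_q}2-2\Gamma_q-2wr_q\ge\frac\lambda8-2G_q\ge\frac{3\lambda}{32}.$$

If $Q'$ is nonempty, choose $q\in Q'$ with the largest $i(q)$. The set $S_{i(q)}\subseteq V_{i(q)-1}$ misses every cluster of $Q'\setminus\{q\}$. By (3) and Lemma 5(b), $3\lambda/32\le8G/|Q'|$. Thus $\lambda|Q'|\le86G$, and $\lambda|Q|\le(12+64+86)G=162G$.

Finally, (4) and (7) give $\sum_{o\text{ sparse}}a_o\rho_o\le165G$. Multiplying by 16 completes the proof. ∎

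### A.3 Quadratic progress

Let $\delta(x)\ge0$ be the decrease in $F$ caused by visiting $x$ from $M$. The next lemma is the usual pairing argument, stated for several clusters at once.

**Lemma 7.** *There are numbers $\beta_o\ge0$ with $\sum_o\beta_o\le4\Gamma$ such that, for every point $x$ and every $A\subseteq O$,*
$$\delta(x)\ge\sum_{o\in A}\Big(\sum_{j\in C_o}\omega_j\big(d(j,M)-d(j,x)\big)-\beta_o\Big).$$

*Proof.* Define $\eta$ and $N$ with respect to $M$. If no other center has the same image as $o$, put $c(o)=\eta(o)$. If $u$ centers remain, they have at most $u/2$ images, so at least $u/2$ medoids lie outside $\eta(O)$. Choose $c(o)$ among these medoids for the remaining centers, using each at most twice. In all cases $c(o)\notin\eta(O\setminus\{o\})$. Set $\beta_o=2\sum_{j\in N(c(o))}\omega_je_j$, so that $\sum_o\beta_o\le4\Gamma$.

For nonempty $A$, pick $o\in A$ and let $M'=(M\setminus\{c(o)\})\cup\{x\}$. Then $\delta(x)\ge F(M)-F(M')$. This also holds when $x\in M$, since then $M'\subseteq M$. Send the clusters of $A$ to $x$, and every other $j\in N(c(o))$ to $\eta(o(j))$. By (2), the latter moves cost at most $\beta_o$. ∎

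Taking $x=o$ and $A=\{o\}$, and summing over $O$, gives
$$\sum_{x\in\mathcal X_n}\delta(x)\ge F(M)-5\Gamma.\tag{8}$$

If $\mathrm{OPT}=0$, then $\Gamma=0$. Lemma 5(a) and (3) then give $F(M)=0$ once every point has been visited, and both theorems follow from (1). From now on, assume $\mathrm{OPT}>0$ and put $K=2700$.

**Lemma 8.** *Suppose that every point has been visited. Let $Y\subseteq\mathcal X_n$ and $w_0\ge0$. Assume that every ball centered in $O$ with more than $w_0$ points has at least half of them in $Y$. Then*
$$\sum_{x\in Y}\delta(x)\ge\frac{\big(F(M)-KH-Kw_0\mathrm{OPT}\big)_+^2}{16K\,\mathrm{OPT}}.$$

*Proof.* For $x\in B(o,R_o/2)$ and $j\in C_o$, we have $d(j,M)-d(j,x)\ge R_o/2-2e_j$. Put $g_o=a_oR_o/2-2\Gamma_o-\beta_o$. Lemma 7 gives
$$\delta(x)\ge\sum_{o:\ x\in B(o,R_o/2)}(g_o)_+.$$

Let $w>w_0$. If $o$ is not $w$-sparse, its ball contains at least $w/2$ points of $Y$. Using $F(M)\le\Gamma+\sum_oa_oR_o$, Lemma 6 and $\Gamma\le H$, we obtain
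$$\sum_{x\in Y}\delta(x)\ge\frac w2\Big(\frac12\sum_{o\text{ not }w\text{-sparse}}a_oR_o-6\Gamma\Big)\ge\frac w4\big(F(M)-KH-Kw\,\mathrm{OPT}\big).$$
If $z=F(M)-KH-Kw_0\mathrm{OPT}$ is positive, take $w=w_0+z/(2K\,\mathrm{OPT})$. Otherwise there is nothing to prove. ∎

### A.4 Proof of Theorem 1

Let $M_t$ be the medoids after $t$ trials, and put $h_t=\mathbb EF(M_t)-KH$. Apply Lemma 8 with $Y=\mathcal X_n$ and $w_0=0$. By Jensen's inequality,
$$h_{t+1}\le h_t-\frac{(h_t)_+^2}{16Kn\,\mathrm{OPT}}.\tag{9}$$
As long as $h_{t+1}>0$, this implies $1/h_{t+1}-1/h_t\ge1/(16Kn\,\mathrm{OPT})$. Therefore $h_t\le16Kn\,\mathrm{OPT}/t$, whatever the value of $h_0$. For $t=\tau n\le n$, we get
$$\mathbb EF(M_t)\le17K(\mathrm{OPT}+W)/\tau.$$

By (8), $\mathbb EF(M_{t+1})-5\Gamma\le(1-1/n)(\mathbb EF(M_t)-5\Gamma)$. For $t=\tau n\ge n$, it follows that
$$\mathbb EF(M_t)\le5\Gamma+17Ke^{1-\tau}(\mathrm{OPT}+W).$$
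Together with (1), these two bounds prove the theorem with $C_0=17eK$. ∎

### A.5 Proof of Theorem 3

Put $\tau=1/(16\sqrt{\log k})$ and $\theta=2\sqrt\tau\le1/2$. For $t<\tau n$, let $Y_t$ be the set of points not among the first $t$ of the shuffled sweep. Let $w_t$ be the largest size of a ball centered in $O$ with less than half of its points in $Y_t$, or zero if there is none.

Any $i$ given points all lie outside $Y_t$ with probability at most $\tau^i$. So a given ball of $s$ points has less than half of them in $Y_t$ with probability at most $2^s\tau^{s/2}=\theta^s$. Each center has at most one ball of each size, so $\mathbb P(w_t\ge s)\le2k\theta^s$. Thus $\mathbb Ew_t\le\bar w$ for some $\bar w=O(\log k/\log\log k)$.

Given the past, the next candidate is uniform in $Y_t$, and $|Y_t|\le n$. By Lemma 8 and Jensen's inequality, (9) holds for $t<\tau n$ with $h_t=\mathbb EF(M_t)-KH-K\bar w\,\mathrm{OPT}$. After $\lceil\tau n\rceil$ visits,
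$$\mathbb EF(M)\le KH+K(\bar w+16/\tau)\,\mathrm{OPT}.$$
Later visits cannot increase $F$, and (1) concludes the proof. ∎

## Appendix B. Proof of Theorem 4

Here $F=L$. Notation is local to each construction.

### B.1 Fixed order

One medoid will circle a ring once per sweep, at almost constant cost. A second medoid acts as a clock that prevents it from jumping ahead.

**The instance.** Let $N=\lfloor n/100\rfloor$, $\ell=\lfloor\sqrt{N/(4T)}\rfloor\ge2$, $J=2\ell T$ and $h=\ell+10$. Note that $J+2\le N$. The data contain a chain $v_0,\dots,v_{2J}$ and are divided into four parts.

- The ring $\mathsf R$ has positions $\mathbb Z/2\ell\mathbb Z$, with $v_{2i}$ at position $i$. We add points so that positions $0$ and $\ell$ hold $T+N$ points each. Every other position holds $T$. Distinct ring points are at distance one plus the cyclic distance between their positions.
- The clock $\mathsf C$ has $N$ points at mutual distance 1. It includes the chain points of odd index.
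- The part $\mathsf U$ consists of $u_0,u_2,\dots,u_{2J}$ and one more point $u_*$.
- The part $\mathsf D$ holds the remaining points, at least $0.95n$ of them. They are at mutual distance 1 and at distance 9 from $\mathsf C$.

All other distances equal $h$, with two exceptions:
$$d(u_s,v_t)=h-1\quad\text{if }t=s,\text{ or if }t\text{ is odd and }|t-s|\ne1;\qquad d(u_*,v_t)=h-\frac t{4J}.$$
A triangle that meets $\mathsf U$ has two sides in $[h-1,h]$ and the third in $[1,h]$. Any other triangle lies in one part or has two equal longest sides. So $d$ is a metric.

**The possible moves.** Call $\{v_{t-1},v_t,z\}$, with $z\in\mathsf D$, *state $t$*. Suppose that the visited point $x$ is outside the ring or within one position of the ring medoid. We claim that nothing changes unless $x=v_{t+1}$, which leads to state $t+1$.

If $x\in\mathsf R$, adding it saves at most 2 per ring point and 1 per point of $\mathsf U$. If $x\in\mathsf C\cup\mathsf D$, it saves at most $1+|\mathsf U|$. If $x\in\mathsf U$, it saves at most $h$. In all cases the saving is at most $7N$. Dropping the medoid of a part that does not contain $x$ then costs at least $8N$. So only a swap within one part can improve the objective.

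Such a swap preserves the costs of $\mathsf C$ and $\mathsf D$. It also preserves the cost of $\mathsf R$, which consists of a uniform layer and two equal antipodal masses. Only the cost of $\mathsf U$ can change.

The number of points $u_s$ served at distance $h-1$ is $J$ if the medoids include two consecutive chain points. Otherwise it is at most $J-1$. The saving at $u_*$ is at most $1/2$ and increases with the largest chain index among the medoids. So the only improving swap replaces $v_{t-1}$ by $v_{t+1}$, as claimed.

**The order.** Put $v_0,v_1$ first. Then, for $b=0,\dots,2\ell-1$, block $b$ lists the remaining ring points at position $b$, followed by the remaining $v_{2i+1}$ with $i\equiv b\pmod{2\ell}$. All other points come last.

With probability at least $0.85$, all three initial medoids lie in $\mathsf D$. Two of them can be dropped at cost 1 each, so the first two visits produce state 1.

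Number the sweeps $r=0,\dots,T-1$. By induction, block $b$ of sweep $r$ ends in state $2i+1$, where $i=2\ell r+b$. Indeed, for $i\ge1$ the block starts with the ring medoid at position $b-1$. It accepts $v_{2i}$ and then $v_{2i+1}$, and it does not contain $v_{2i+2}$. Later visits to $v_0$, $v_1$ and the points listed last change nothing, by the claim.

**The ratio.** Every state costs at least $N\ell$. Placing medoids at positions $0$ and $\ell$ and in $\mathsf D$ gives $\mathrm{OPT}\le9n+(2J+2)h\le10n$. The ratio is therefore $\Omega(\ell)=\Omega(\sqrt{n/T})$. ∎

### B.2 Tightness of the rate

Let $N=\lfloor1/(2\tau)\rfloor\ge6$ and $k=N+1$. We use a tree metric whose root holds $2N$ duplicates and has $N$ branches. In branch $i$:

- a point $y_i$ hangs at distance 3 below the root;
- a group $E_i$ of $N$ duplicates hangs at distance 2 below $y_i$;
- two leaves $x_i$ and $z_i$ hang from $E_i$, at distances 3 and 1.

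This uses $N^2+5N<n$ points. The others are duplicates at a location so remote that it always keeps a medoid. Selecting that location and one point of each $E_i$ shows that $\mathrm{OPT}\le16N$.

Start from $x_1,\dots,x_N$ and a remote point. Visit these medoids first, then $y_1$ and $E_1$. For $i=2,\dots,N$, visit $y_i$, then $z_{i-1}$, then $E_i$. Visit the remaining points last.

Until this last stage, each branch keeps exactly one medoid. Dropping the only medoid of a branch costs at least $5N$, and the other options compare as follows.

- At the visit to $y_i$, dropping $x_i$ costs 5 and dropping $y_i$ costs at least $N$. So $y_i$ replaces $x_i$.
- At the visit to $z_{i-1}$, dropping $y_{i-1}$ costs 3, because $y_i$ serves the root. Dropping $z_{i-1}$ costs at least $N$. So $z_{i-1}$ replaces $y_{i-1}$.
- At a visit to $E_i$, dropping the visitor costs $2N+4$. Dropping $y_i$ costs at least $4N$, since the root moves from distance 3 to distance 5. So the visitor is rejected.

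Hence no $E_i$ contains a medoid after the sweep. The trials reach a given $E_i$ with probability at most $\tau N\le1/2$, and a group that is not reached costs at least $N$. The expected ratio is at least $(N^2/2)/(16N)\ge1/(128\tau)$. ∎

### B.3 One shuffled sweep

We use the following result of Chrobak, Kenyon and Young (2006, Section 3). For infinitely many $s$, there is an $s$-point instance $Z$, with duplicates, on which reverse greedy does badly. Starting with one medoid at each location and repeatedly deleting the cheapest one, with suitable tie-breaking, it ends with a medoid of cost $\Omega(\log s/\log\log s)$ times the optimal 1-medoid cost.

Add $N=2s^2$ isolated points and a group of $N+2$ duplicates. Place the isolated points, the group and $Z$ very far from one another. Let $k=N+2$ and start with the group as medoids. Then $N+1$ medoids can be dropped for free.

With probability at least $1-s^2/(N+1)\ge1/2$, all of $Z$ is visited before the last $s$ isolated points. In that case, each location of $Z$ receives a medoid before the free drops run out. Afterwards, each isolated point forces the deletion of the cheapest medoid of $Z$, until exactly one is left. This is the reverse greedy process. Since $\mathrm{OPT}$ is the optimal 1-medoid cost of $Z$ and $n=O(s^2)$, the claim follows. ∎
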